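# How Much of the Sample Must K-Medoids Keep? Tight One-Pass Bounds on the True Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu, Agarwal, Babu and Chandrasekaran measure K-medoid error against the data distribution, and argue for using many candidate points and few reference points. We determine how far this economy can go when $m$ samples are read once and at most $s$ are held at a time. For one medoid, the optimal selection error is $\Theta(1/\sqrt s)$, however long the stream is. For $K\ge2$, almost the whole sample must be held. If $s=(1-\eta)m$ and $m\to\infty$, the optimal error is $\Theta(\min\{\eta,K\eta^2\})$ on metric spaces and $\Theta(\min\{1,K^2\eta^2\})$ on semi-metric spaces, with absolute constants. The main lower bound hides the best K-tuple among random sets, so that it cannot be recognized until its last member arrives.

## 1 Introduction

K-medoids summarizes a data set by $K$ of its own points. It needs only a distance, which may violate the triangle inequality.

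Babu et al. [4] judge a K-tuple by its expected distance to a fresh point. They split the resulting error in two. The minimum estimation (ME) part asks whether the sample contains a good tuple. The minimum mean estimation (MME) part asks whether the algorithm selects it. With $m$ candidates and $n$ references per candidate, they bound the MME error by $O(m^{1/3}/n^{2/3})$, and they advocate the regime $m\gg n$. Their algorithm MCPAM typically uses $n=10^3$, but it holds all $m$ points and sweeps over them repeatedly.

Once error is defined by the distribution, it is no longer clear that the sample has to be held at all. Can an algorithm compete with the best tuple of a huge sample while holding only a small part of it? We answer this for every $K$:

- For $K=1$, holding $\Theta(1/\epsilon^2)$ points is necessary and sufficient for error $\epsilon$ on long streams. Neither this number nor the number of distance evaluations per arrival grows with $m$.
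- For $K\ge2$ and small $\epsilon$, the fraction of the sample that can be dropped is only $\Theta(\epsilon+\sqrt{\epsilon/K})$ on metric spaces, and $\Theta(\sqrt\epsilon/K)$ on semi-metric spaces.
- For $K=2$ and $\log m\ll s\ll m$, the optimal metric error tends to exactly $1/2$.

Sections 3.3 and 4.1 compare these results with earlier work. Proofs are in the appendices.

## 2 Problem Formulation

A *triple* $(\mathbb X,d,\mathcal D)$ is a semi-metric space with a probability distribution. For a K-tuple $\bar x$, with repetitions allowed, let $\Delta(y,\bar x)=\min_l d(y,\bar x[l])$. The *stream* $X_1,\dots,X_m$ is iid from $\mathcal D$.

**Definition 1 (Eccentricity and True Sample Medoid, after [4]).** Let $\mathrm{Ecc}(\bar x)=\mathbb E_{Y\sim\mathcal D}\,\Delta(Y,\bar x)$, assumed positive and finite. The true sample medoid $\hat\nu$ minimizes $\mathrm{Ecc}$ over all K-tuples of stream points.

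**Definition 2 (Regular Triple).** For $v\ge1$, a triple is *$v$-regular* if $\mathrm{Var}\,\Delta(Y,\bar x)\le v^2\,\mathrm{Ecc}(\bar x)^2$ for every $\bar x$.

This relaxes the power-variance model of [4], in which $\sigma^2=\alpha\mu^\beta+k$ and $\mu\ge\gamma$. Every such model with $\beta\le2$ is regular. We need no kurtosis bound.

**Definition 3 (One-Pass Algorithm with Memory $s$).** The algorithm knows $m,K,s,v$, but not $\mathcal D$. Between arrivals it holds at most $s$ stream items. When an item arrives, it may evaluate distances among that item and the held ones, and it then chooses which to hold. Dropped items cannot be recalled. At the end it returns a K-tuple $\bar x^{\rm out}$ of held points. It may be randomized and may remember any amount of numerical information.

### 2.1 Definition of the Selection Error

**Definition 4 (Selection Error).**
$$\mathrm{err}:=\mathbb E\,\min\Big\{1,\ \frac{\mathrm{Ecc}(\bar x^{\rm out})}{\mathrm{Ecc}(\hat\nu)}-1\Big\}.$$

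This is a capped form of the MME error $\mathrm{err}_1$ of [4], which is a ratio of expectations. The cap keeps rare failures from dominating when distances are unbounded. In our metric examples $\mathrm{Ecc}(\hat\nu)\ge1/2$ and $\mathbb E\,\mathrm{Ecc}(\hat\nu)\le3$. Those lower bounds therefore also hold for $\mathrm{err}_1$, up to a constant factor.

## 3 Results on One-Pass K-Medoids Errors

This section gives:

- the optimal error for one medoid, as a function of the memory;
- the optimal error for $K\ge2$, as a function of $K$ and the fraction dropped.

### 3.1 Error Bounds

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1 ($K=1$).**

*(a) If $m\ge s^4$, an algorithm with memory $s$ has $\mathrm{err}\le Cv/\sqrt s$ on every $v$-regular triple. A variant has $\mathrm{err}\le C/\sqrt s$ on every metric triple, regular or not.*

*(b) If $m\ge4$, every algorithm with memory $s$ has $\mathrm{err}\ge1/(70\sqrt s)$ on some 1-regular metric triple.*

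**Theorem 2 ($K\ge2$).** *Fix $K\ge2$ and $0<\eta\le1$. Let $m\to\infty$ with $s/m\to1-\eta$ and $s/\log m\to\infty$.*

*(a) There is an algorithm with memory $s$ such that, for each fixed $v$ and uniformly over $v$-regular triples,*
$$\mathrm{err}\le\min\Big\{1,\binom K2\eta^2\Big\}+o(1).$$
*On those that are metric,*
$$\mathrm{err}\le\int_{1-\eta}^1(1-u^{K-1})\,du+o(1)\le\min\Big\{\eta,\frac{K-1}2\eta^2\Big\}+o(1).$$

*(b) There is $v=v(K,\eta)$ with the following property for all large $m$. Every algorithm with memory $s$ has $\mathrm{err}\ge c\min\{1,K^2\eta^2\}$ on some $v$-regular triple, and $\mathrm{err}\ge c\min\{\eta,K\eta^2\}$ on some $v$-regular metric triple.*

So the triangle inequality improves the optimal error by a factor of order $\min\{K,1/\eta\}$.

The main difficulty is the dependence on $K$ in part (b), where the example needs three properties together. First, $K-1$ members of the best tuple must look like many other sets of $K-1$ sample points. Second, the last member must improve the metric cost by order $1/K$ over every alternative. Third, the decoys must overlap so much that any set of dropped points damages many of them. We obtain all three from random subsets of a ground set whose size is a suitable multiple of $\log m$.

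### 3.2 Example

A simpler example shows why a second medoid changes the problem.

**Example 1 (Complementary Hyperplanes).** The points are the vectors of $\mathbb F_2^h$ and its affine hyperplanes. A vector is at distance 1 from a hyperplane containing it, and at distance 3 from the other hyperplanes. Distinct points of the same kind are at distance 2. Every triangle has a side of length 2, so this is a metric. Spread mass $\phi$ uniformly over the hyperplanes and mass $1-\phi$ uniformly over the vectors.

Let $K=2$, $h\to\infty$ and $\phi\to0$. Two complementary hyperplanes have eccentricity $1+o(1)$. Two nonparallel hyperplanes miss a quarter of the vectors, which gives $3/2+o(1)$. A hyperplane and a vector also give $3/2+o(1)$. All remaining tuples give $2+o(1)$. The triple is 2-regular.

Every hyperplane is equally likely to be completed by a later arrival, so the algorithm has no basis for choosing which to hold.

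**Theorem 3 ($K=2$, Sublinear Memory).** *If $s=o(m)$, then on Example 1 with suitable $h$ and $\phi$, every algorithm has $\mathrm{err}\ge1/2-o(1)$, even if it knows $\mathcal D$.*

This matches Theorem 2(a) at $K=2$, $\eta=1$.

### 3.3 Related Work

Constant-factor streaming K-median needs only $O(K\,\mathrm{polylog}\,m)$ points [5]. Hess and Sabato [12] study iid streams in which each choice of a center is irrevocable. Our question is the memory needed for a ratio near 1 when held points may be replaced.

The closest lower bounds concern maximum coverage and submodular maximization. McGregor and Vu [16] show that beating the greedy ratio needs $\Omega(m/K^2)$ space. Liu, Rubinstein, Vondrák and Zhao [15] prove a bound of this kind for random-order streams. These results force an algorithm to hold a small fraction of the input. Theorem 2 forces it to hold nearly all of the input, and determines the order of the remainder jointly in $K$ and $\epsilon$. Our bounds count points under distance access, so they do not imply bounds in bits.

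Encoding coverage by distances 1, 2 and 3 goes back to Guha and Khuller [11]; see Anand and Lee [1] for the case where all points may be centers. Simchowitz, Jamieson and Recht [18] use parity to hide a best $K$-set whose proper subsets look independent. That device gives a gap exponentially small in $K$, which is too small for our metric bound.

## 4 One-Pass, Large Scale K-Medoids

Our 1-medoid algorithm, SCREEN, holds candidates and uses each arriving point once as their reference. A knockout tournament first thins the stream. The finalists then pass through a single testing slot. A short warm-up sets the test threshold so that almost all finalists leave the slot quickly.

Group the stream into *rounds* of two points. Run two copies of Algorithm 1. One takes the first point of each round as a candidate and the second as a reference, and the other does the reverse. Return the incumbent with the smaller score.

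For a large absolute constant $C_0$, the parameters are
$$n=\lfloor s/C_0\rfloor,\quad \epsilon=v/\sqrt n,\quad a=\lceil\ln n\rceil,\quad b=\lceil8\ln m\rceil,\quad w=n^2b,\quad L=\lceil3\log_2n\rceil .$$
A *batch* is $8n$ consecutive references. The *score* of a point is the median of its mean distances to $b$ new batches.

**Algorithm 1: SCREEN (one copy)**

1. **Warm-up.** Score $w$ candidates one after another, ignoring those that arrive in between. The lowest score is $\theta$, and its owner is the incumbent. Fix $\tau=\theta(1-\epsilon)/(1+\epsilon)$.
2. **Knockout.** Split the later candidates into consecutive *brackets* of size $2^L$, and run a binary knockout in each. A match at level $l\in\{1,\dots,L\}$ starts as soon as both contestants are known. It uses the next $n_l=\lceil n(3/2)^l\rceil$ references, and the smaller mean distance wins. Matches run concurrently. The winner of a bracket is a *finalist*.
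3. **Test.** Drop a new finalist if the slot is busy, and otherwise put it in the slot. Each new batch is a *pass* if the finalist's mean distance is below $\tau$, and a *fail* otherwise. Drop the finalist once fails exceed passes by $a$.
4. **Update.** Score any finalist that survives $b$ batches. It replaces the incumbent if its score is smaller. Then free the slot.

Use as many brackets as are certain to be fully processed before the stream ends.

**Variant for $K\ge2$ (PREFIX).** Hold the first $s-1$ points, and call all other points *late*. Use the first $n=\lfloor\sqrt{s\ln m}\rfloor$ points as references, split into $\lceil4(K+1)\ln m\rceil$ equal batches with leftovers ignored. Score a tuple by the median of its batch means. Maintain the lowest-scoring tuple of non-reference points that uses at most one late point. The last memory slot holds that point.

### 4.1 Theoretical Guarantees and Related Work

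SCREEN attains Theorem 1(a), using at most $s$ distance evaluations per arrival and $O(s+\log m)$ stored numbers. PREFIX attains Theorem 2(a). It enumerates tuples, so it is polynomial only for fixed $K$.

Methods with one fixed reference sample, such as RAND [7] and OneBatchPAM [17], use order $\log m$ references at fixed accuracy. Indyk [13] finds an approximate metric medoid in linear time, given random access to the data. For adversarial arrival order, Charikar and Waingarten [6] show that one pass with polylogarithmic space cannot estimate the medoid cost within a factor below 2.

Knockouts with growing match lengths are due to Feige, Raghavan, Peleg and Upfal [9]; median elimination [8] is closely related. Streaming bandit algorithms [2, 14] hold very few arms, and our incumbent and challenger follow their pattern. Those algorithms may pause the stream and sample an arm at will. Here each fresh reference advances the stream and brings another candidate. This is why the optimal memory is $\Theta(1/\epsilon^2)$ rather than constant.

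## 5 Conclusions

For one medoid, both the references per arrival and the number of held points can be made independent of $m$. For $K\ge2$, references can still be few, but a one-pass algorithm must hold nearly all candidates. Two questions remain open: (i) the sharp constants in Theorem 2, which we have not optimized; (ii) the exact rate for $K=1$ when $s<m<s^4$.

## References

[1] A. Anand, E. Lee. Separating k-median from the supplier version. arXiv:2401.13819.

[2] S. Assadi, C. Wang. Exploration with limited memory. STOC 2020.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] A. Babu, S. Agarwal, S. Babu, H. Chandrasekaran. Scalable K-medoids via true error bound and familywise bandits. arXiv:1905.10979.

[5] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. STOC 2003.

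[6] M. Charikar, E. Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358.

[7] D. Eppstein, J. Wang. Fast approximation of centrality. SODA 2001.

[8] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.

[9] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[10] C. Godsil, G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[11] S. Guha, S. Khuller. Greedy strikes back. J. Algorithms, 1999.

[12] T. Hess, S. Sabato. Sequential no-substitution k-median-clustering. arXiv:1905.12925.

[13] P. Indyk. Sublinear time algorithms for metric space problems. STOC 1999.

[14] T. Jin, K. Huang, J. Tang, X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML 2021.

[15] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS 2021.

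[16] A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. arXiv:1610.06199.

[17] A. de Mathelin et al. OneBatchPAM: a fast and frugal K-medoids algorithm. arXiv:2501.19285.

[18] M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. arXiv:1603.02752.

[19] J. Tropp. *An Introduction to Matrix Concentration Inequalities*. Found. Trends Mach. Learn., 2015.

## A Upper Bounds

**Lemma 1 (Median of Means).** *Fix a tuple $\bar x$ in a $v$-regular triple. Its mean distance to at least $8v^2/\epsilon^2$ independent references lies in $(1\pm\epsilon)\mathrm{Ecc}(\bar x)$ with probability at least $7/8$. The median of $b$ independent such means lies there with probability at least $1-e^{-b/4}$.*

*Proof.* The first claim is Chebyshev's inequality. By Hoeffding's inequality, at least half of the means fail with probability at most $e^{-2b(3/8)^2}$. ∎

### A.1 Theorem 1(a): Regular Triples

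We may assume that $n$ exceeds a large constant and that $\epsilon\le1/10$. Otherwise returning $X_1$ proves the claim, for $C$ large. Note that $\epsilon^2\ge1/n$.

**Memory.** Matches at level $l$ start $2^l$ rounds apart. Each holds at most two points for at most $2^{l-1}+n_l$ rounds, including the wait for its second contestant. So level $l$ holds $O(n(3/4)^l+1)$ points. The total is $O(n+L)$, which is at most $s$ for $C_0$ large.

**Ignored points.** The warm-up takes $O(nbw)$ rounds. A knockout ends $\sum_ln_l=O(n^3)$ rounds after its last candidate arrives, and a finalist occupies the slot for at most $16nb$ rounds. So all but $O(n^3\log^2m)$ stream points enter a bracket in one of the two copies. Since $m\ge n^4$, exchangeability shows that a best stream point does so with probability $1-O(n^{-1/2})$.

By Lemma 1, all scores are accurate within $1\pm\epsilon$ with probability at least $1-1/m$.

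Now fix one copy. Its candidates and references are independent. Let it have $F$ brackets, let $\mu^*$ be the least eccentricity in them, and let $J$ be the bracket attaining it. Break ties by independent uniform marks. Let $W$ be the finalist of bracket $J$.

**The knockout loses little.** Condition on all candidates. Consider a level-$l$ match between eccentricities $\mu<\mu'$, and put $g=1-\mu/\mu'$. Its references are fresh, so by Chebyshev's inequality the worse point wins with probability at most $4v^2/(n_lg^2)$. Hence
$$\mathbb E\Big[1-\frac{\mu}{\mathrm{Ecc}(\text{winner})}\Big]\le g\min\Big\{1,\frac{4v^2}{n_lg^2}\Big\}\le\frac{2v}{\sqrt{n_l}} .$$
Apply this conditionally at each match on the path from the best candidate to the root. This gives
$$\mathbb E\Big[1-\frac{\mu^*}{\mathrm{Ecc}(W)}\Big]\le\sum_{l\ge1}\frac{2v}{\sqrt{n_l}}\le9\epsilon.\tag{1}$$

**The slot is rarely busy.** Call $x$ *ordinary* if $\mathrm{Ecc}(x)\ge\theta/(1+\epsilon)$. If the best warm-up point was scored accurately, a candidate that is not ordinary must beat all $w$ warm-up points. So a given bracket candidate is not ordinary with probability at most $1/w+m^{-2}$.

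An ordinary finalist fails each batch with probability at least $7/8$. By Wald's identity its test lasts at most $4a/3$ batches in expectation. Scoring at most doubles this. Any other finalist uses at most $2b$ batches.

Let $B_j$ be the event that the slot is busy when finalist $j$ emerges. Finalists emerge $2^L$ rounds apart, so a stay of $R$ rounds blocks at most $R/2^L$ of them. Therefore
$$\frac1F\sum_j\mathbb P(B_j)\le\frac{8n}{2^L}\Big(3a+2b\,2^L\big(w^{-1}+m^{-2}\big)\Big)=O(1/n).$$

The event $B_j$ does not depend on the candidates in brackets $j,\dots,F$. If $J=j$, then bracket $j$ is the best of these. So $\mathbb P(B_j,\,J=j)\le\mathbb P(B_j)/(F-j+1)$. Use this when $F-j+1>\epsilon F$, and use $\mathbb P(J=j)=1/F$ otherwise. We get
$$\mathbb P(B_J)\le\epsilon+O\big(1/(n\epsilon)\big)=O(\epsilon).$$

**Conclusion.** If $(1+\epsilon)\mathrm{Ecc}(W)\ge\tau$, the warm-up score already satisfies $\theta\le\frac{(1+\epsilon)^2}{1-\epsilon}\mathrm{Ecc}(W)$. Otherwise $W$ passes each batch with probability at least $7/8$. If it gets the slot, gambler's ruin shows that it is dropped before scoring with probability at most $7^{-a}\le1/n$.

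So, outside an event of probability $O(\epsilon)$,
$$\mathrm{Ecc}(x^{\rm out})\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\mathrm{Ecc}(W).$$
Combine this with (1) for both copies, and use $\min\{1,r-1\}\le2(1-1/r)$ for $r\ge1$. This gives $\mathrm{err}=O(\epsilon)$. ∎

### A.2 Theorem 1(a): Arbitrary Metric Triples

Appendix A.1 applies to any real loss $\ell(x,Y)$ whose mean is positive and whose standard deviation is at most $v$ times its mean. We build such a loss. We may assume $s$ is large.

Hold $o=X_1$. Let $r$ be the empirical $13/16$-quantile of its distances to the next $s$ points. With probability $1-e^{-\Omega(s)}$, $r$ lies between the true $3/4$- and $7/8$-quantiles. Assume this. Markov's inequality then gives $r\le8\,\mathrm{Ecc}(o)$.

Put $\rho=d(x,o)$. The difference $d(x,Y)-d(o,Y)$ lies in $[-\rho,\rho]$, and is at least $\rho-2r$ with probability at least $3/4$. So its mean is at least $\rho/2-3r/2$.

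If $r=0$, then $o$ is optimal and we return it. Otherwise set
$$\ell(x,Y)=d(x,Y)-d(o,Y)+2r .$$
This has mean at least $(\rho+r)/2$ and standard deviation at most $\rho$. Run SCREEN with this loss on the remaining points, with $v=2$ and memory $s-1$. These points include a best stream point with probability at least $1-(s+1)/m$.

The mean loss is $\mathrm{Ecc}(x)$ plus a constant that is at most $15\,\mathrm{Ecc}(o)$. Passing from the loss back to $\mathrm{Ecc}$ therefore multiplies the capped relative error by at most $1+15\,\mathrm{Ecc}(o)/\inf\mathrm{Ecc}$. This factor depends only on $o$. Its expectation is at most 31, because the triangle inequality gives $\mathbb E\,\mathrm{Ecc}(o)\le2\inf\mathrm{Ecc}$. ∎

### A.3 Theorem 2(a)

In PREFIX, $n/\log m\to\infty$ and $n=o(s)$. By Lemma 1 and a union bound, with probability $1-o(1)$ every tuple of non-reference points is scored within a factor $1\pm o(1)$. It thus suffices to exhibit a good such tuple with at most one late point.

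Generate $X_{2n+1},\dots,X_m$ by drawing an iid list and then shuffling it independently. Let $\bar x$ be a best tuple of the list, chosen before the shuffle. By exchangeability, $\mathrm{Ecc}(\bar x)=\mathrm{Ecc}(\hat\nu)$ with probability at least $1-2Kn/m$. Two of its points are late with probability at most $\binom K2\eta^2+o(1)$. This proves the semi-metric bound.

Now let $d$ be a metric. Form $\bar y$ from $\bar x$ by deleting every medoid whose Voronoi cell has mass below $n^{-1/2}$. Cauchy–Schwarz and regularity give
$$\mathrm{Ecc}(\bar y)\le\mathrm{Ecc}(\bar x)+\sqrt{Kn^{-1/2}(1+v^2)}\;\mathrm{Ecc}(\bar y).$$
So $\mathrm{Ecc}(\bar y)\le(1+o(1))\mathrm{Ecc}(\bar x)$.

Let $y_1,\dots,y_r$ be the remaining medoids. Their cells $V_i$ can be chosen with masses $\omega_i\ge n^{-1/2}$. Put $c_i=\mathbb E[d(Y,y_i);\,Y\in V_i]$, so that $\sum_i c_i=\mathrm{Ecc}(\bar y)$.

The points $X_{n+1},\dots,X_{2n}$ meet every cell with probability $1-o(1)$. Let $Z_i$ be the first of them in $V_i$. Replacing $y_i$ by $Z_i$ raises the cost of $V_i$ by at most $\omega_i\,d(y_i,Z_i)$, whose expectation is $c_i$.

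Make this replacement for each $y_i$ that is late and is not the last of $y_1,\dots,y_r$ to arrive. At most one late point remains. Whether $y_i$ is replaced depends only on the shuffle, and has probability
$$\int_{1-\eta}^1(1-u^{r-1})\,du+o(1).$$
Sum over $i$ and use $r\le K$. The last inequality in the theorem follows from $1-u^{K-1}\le\min\{1,(K-1)(1-u)\}$. ∎

## B Lower Bounds: The One and Two Medoid Cases

### B.1 Theorem 1(b)

We use the change of measure of [3]. Let $\epsilon=1/(8\sqrt s)$. Take a point $\star$ of mass $1/m$, and $H$ other points sharing the remaining mass equally. Choose all distances independently from $\{1,2\}$. The value 1 has probability $1/2+\epsilon$ for pairs containing $\star$, and $1/2$ for other pairs.

Let $H\to\infty$. With probability $1-o(1)$, the triple is 1-regular, every other point has eccentricity at least $(1+2\epsilon/3)\mathrm{Ecc}(\star)$, and none of those points is drawn twice. With probability at least $1/e$, the point $\star$ is drawn exactly once, at a uniform position.

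Let $P_i$ be the law of the run when $\star$ is at position $i$ and no point repeats. Let $P_0$ be its law when all distances are fair coins. Let $N_i$ count the distinct evaluated pairs that contain position $i$.

Each arrival makes at most $s$ new pairs available, so $\sum_iN_i\le2ms$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le4\epsilon^2\,\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_iP_i(\text{output is item }i)\le\frac1m+2\epsilon\sqrt s\le\frac12 .$$
The average error is thus at least $\frac1e\cdot\frac12\cdot\frac{2\epsilon}3-o(1)>1/(70\sqrt s)$. Some fixed 1-regular triple attains this bound. ∎

### B.2 Theorem 3

In Example 1, take $\phi=(s/m)^{1/8}$ and $H=2^h\asymp m^2\sqrt{s/m}$. Then $ms\ll H\ll\phi^2m^2$.

With probability $1-o(1)$ the stream contains $(1+o(1))\phi m$ hyperplanes. Given their positions, the events that two of them are complementary are pairwise independent, each with probability $1/(2H-2)$. By Chebyshev's inequality a complementary pair exists with probability $1-o(1)$.

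To return such a pair, the algorithm must hold one member when the other arrives. Each arrival is independent of the held points, so this ever happens with probability at most $ms/(2H-2)=o(1)$. The eccentricities in Example 1 finish the proof. ∎

## C Lower Bounds: The K-Medoid Case

We prove Theorem 2(b) in three stages:

- planted partitions are the only near-covers among certain random sets (C.1);
- an incomplete planted partition cannot be protected from dropping (C.2);
- these sets yield a hard distribution (C.3).

### C.1 Random Sets and Near-Covers

Fix $k=2$ or $k\ge100$. All asymptotics are for $m\to\infty$ with $k$ fixed. Put
$$\kappa=(k-1)\ln\frac k{k-1},\qquad \mu=\kappa-\frac{\ln k}{2k},\qquad n=\Big\lceil\frac{\ln m}{\mu}\Big\rceil,\qquad N=kn .$$
Then $0<\mu<1$, and $\mu\ge0.96$ when $k\ge100$.

A *random set* is a uniform $n$-subset of $[N]$. A *random partition* is a uniform ordered partition of $[N]$ into $k$ such sets. Let $p_j$ be the probability that $j$ independent random sets are pairwise disjoint, and let $M_j=m^jp_j$.

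By Stirling's formula, there are $B=\binom Nn=k^ne^{\kappa n+o(n)}$ sets and $k^{kn}e^{o(n)}$ partitions. So $p_k=e^{-k\kappa n+o(n)}$. Also $p_{k-1}=Bp_k$, since the last part is determined by the others. Hence, for large $m$,
$$M_k=k^{-n/2}e^{o(n)},\qquad M_{k-1}=k^{n/2}e^{(\kappa-\mu)n+o(n)}\ge k^{n/2}.\tag{2}$$

The ratio $p_{j+1}/p_j=\binom{N-jn}n/B$ decreases in $j$, so $\log M_j$ is concave. Since $M_0=1$,
$$M_j\ge1\qquad(0\le j\le k-1).\tag{3}$$
If $k\ge100$, then $M_{k-1}\ge10^n$, while $M_1,M_2\le m^2\le e^{2n}$. Concavity then gives
$$M_j/M_r\to\infty\qquad(r\in\{1,2\},\ r<j\le k-1).\tag{4}$$

**Lemma 2 (No Accidental Near-Covers).** *Fix $G$. Take $m$ random sets and the parts of $G$ random partitions, drawn independently. With probability $1-o(1)$, every choice of at most $k$ of these sets, other than a whole partition, misses more than $n/50$ elements of $[N]$.*

*Proof.* Fewer than $k$ sets miss at least $n$ elements. Let $\gamma=1/50$, and consider $k$ sets that miss $u\le\gamma n$ elements.

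Assign each covered element to one set containing it. Exactly $u$ element–set incidences remain unassigned. Replacing them by the missed elements gives a partition. The original sets can be recovered from this partition, the missed elements and the unassigned incidences. So $k$ independent random sets miss at most $\gamma n$ elements with probability
$$p'\le p_k\sum_{u\le\gamma n}\binom Nu\binom{kN}u\le p_k\Big(\frac{e^2k^3}{\gamma^2}\Big)^{\gamma n}\le p_k\,e^{(0.06\ln k+0.2)n}.$$
Since $0.06\ln k+0.2<\frac12\ln k$ for $k\ge2$, (2) gives $m^kp'=o(1)$.

Now take $j_g\le k-1$ parts from partition $g$, for each $g$, and complete them to $k$ sets using independent ones. Relative to $k$ independent random sets, their joint density is at most $\prod_g1/p_{j_g}$. By (3) this is at most $m^{\sum j_g}$. There are $O(m^{k-\sum j_g})$ such choices for each of the $O(1)$ vectors $(j_g)$. The union bound is therefore $O(m^kp')=o(1)$. ∎

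### C.2 An Incomplete Partition Cannot Be Protected

We use two published results. Write $(x)_l$ for the falling factorial.

**Kneser spectrum** ([10], Section 9.4). For $N>2n$, the random walk on $n$-subsets of $[N]$ that moves to a uniform disjoint set has eigenvalues
$$\xi_l=(-1)^l\frac{(n)_l}{(N-n)_l},\qquad 0\le l\le n,$$
with multiplicities $\binom Nl-\binom N{l-1}$.

**Matrix Chernoff bound** ([19], Theorem 5.1.1). If the $Z_i$ are independent positive semidefinite matrices of dimension at most $B$, with $\|Z_i\|\le R$, then
$$\mathbb E\Big\|\sum_i Z_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EZ_i\Big\|+R\ln B .$$

**Lemma 3 (Dropping Hits the Partition).** *Fix $0<\delta\le1/(2k)$. Let $t=k-1$ and $m/2\le T\le m$. Form $\mathbf A=(A_1,\dots,A_T)$ by placing $t$ parts of a random partition at uniformly random distinct positions $I_1,\dots,I_t$, and independent random sets elsewhere. Let $D\subseteq[T]$ be any function of $\mathbf A$ with $|D|=\lfloor\delta T\rfloor$. Then, uniformly in $T$ and $D$,*
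$$\mathbb P(\text{some }I_i\in D)\ge k\delta/2-o(1).$$

*Proof.* If $k=2$, then $I_1$ is independent of $\mathbf A$, and the claim is immediate. Let $k\ge100$.

*Step 1: reduction to one or two planted sets.* For $r\in\{1,2\}$, let $Q_r$ be the law of $(\mathbf A,I_1,\dots,I_r)$ when only $r$ parts are planted. The true law of these variables has density
$$\mathcal L=\frac{p_r}{p_t}\;\mathbb P_{I_{r+1},\dots,I_t}\big(A_{I_1},\dots,A_{I_t}\text{ are pairwise disjoint}\big)$$
with respect to $Q_r$.

Take two independent completions of $(I_1,\dots,I_r)$. They share exactly $j$ positions in all with probability $O(m^{r-j})$. In that case, by symmetry, both index disjoint families with $Q_r$-probability $(p_j/p_r)(p_t/p_j)^2$. So (4) gives
$$\mathbb E_{Q_r}\mathcal L^2\le1+\sum_{j=r+1}^tO(m^{r-j})\frac{p_r}{p_j}=1+\sum_{j=r+1}^tO\Big(\frac{M_r}{M_j}\Big)=1+o(1).$$
The two laws are therefore at total variation distance $o(1)$.

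Under $Q_1$, the position $I_1$ is independent of $\mathbf A$. Hence
$$\mathbb P(I_1\in D)=\delta+o(1).\tag{5}$$
Let $h(A,A')=\mathbf 1[A\cap A'=\emptyset]/p_2$, and let $\mathbb E_0$ denote expectation over $T$ independent random sets. Since $h(A,A)=0$, the case $r=2$ gives
$$\mathbb P(I_1,I_2\in D)=\frac{\mathbb E_0\sum_{i,j\in D}h(A_i,A_j)}{T(T-1)}+o(1).\tag{6}$$

*Step 2: no small set of positions contains many disjoint pairs.* The function $h$ is the kernel of the Kneser walk with respect to the uniform measure. Expand it in an orthonormal eigenbasis:
$$h(A,A')=1+\sum_{l\ge1}\xi_l\sum_a\varphi_{la}(A)\varphi_{la}(A').$$
Let $z(A)$ be the vector with coordinates $\sqrt{\xi_l}\,\varphi_{la}(A)$, over even $l\ge2$. The terms with odd $l$ contribute nonpositively to the quadratic form. So for every $D$,
$$\sum_{i,j\in D}h(A_i,A_j)\le|D|^2+\Big\|\sum_{i\in D}z(A_i)\Big\|^2\le|D|^2+|D|\,\Big\|\sum_{i=1}^Tz(A_i)z(A_i)^\top\Big\|.\tag{7}$$

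We have $\|\mathbb E\,zz^\top\|=\xi_2\le t^{-2}$. By vertex transitivity, $\|z(A)\|^2$ does not depend on $A$, so it equals its mean. Thus
$$\|z(A)\|^2\le\sum_{l=0}^n\binom Nl|\xi_l|=\sum_{l=0}^n\binom nl\frac{(N)_l}{(N-n)_l}\le\Big(1+\frac{k-1}{k-2}\Big)^n\le e^{0.7n}.$$
Since $\mu\ge0.96$, we have $e^{0.7n}\ln B=o(T)$. By the matrix Chernoff bound, the matrix norm in (7) has expectation at most $2T/t^2$ for large $m$. Substituting in (6),
$$\mathbb P(I_1,I_2\in D)\le\delta^2+2\delta/t^2+o(1).\tag{8}$$

*Step 3: inclusion–exclusion.* By symmetry, (5) and (8) hold for all planted positions and pairs. Since $t\delta\le1/2$, the required probability is at least
$$t\delta-\binom t2\Big(\delta^2+\frac{2\delta}{t^2}\Big)-o(1)\ \ge\ \frac34t\delta-\delta-o(1)\ \ge\ \frac{k\delta}2-o(1).\qquad∎$$

### C.3 K-Medoid Case: Main Result

*Proof of Theorem 2(b).* Let $k=\min\{K,\lfloor1/\eta\rfloor\}$ if this is at least 100, and let $k=2$ otherwise. Put $\delta=\eta/4$. Then
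$$k\delta\le\tfrac12,\qquad k\ge\tfrac1{50}\min\{K,1/\eta\}.\tag{9}$$

**The space.** Let $\Omega$ consist of the pairs $(A,j)$, where $A$ is an $n$-subset of $[N]$ and $j\in[N]$ is a *label*. Distinct points $(A,j)$ and $(A',j')$ are at distance 1 if $j\in A'$ or $j'\in A$, and at distance $\Lambda$ otherwise. Add $K-k$ *anchors*, each at distance $2\Lambda K/\delta$ from every other point.

For the metric bound take $\Lambda=2$, which gives a metric. For the semi-metric bound take $\Lambda=200k+1$.

**The distribution.** Let $q=(1-e^{-1/k})^k$ and $G=\lceil1/q\rceil$. Draw $G$ independent random partitions, and give each part an independent uniform label. This yields $G$ *groups* of $k$ *special points*.

Give each special point mass $1/(km)$. Let the anchors share mass $\psi$ equally, where $\psi=\delta$ if $K>k$ and $\psi=0$ otherwise. Spread the remaining mass uniformly over $\Omega$.

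For large $m$, all eccentricities are at least $1/2$, and all distances are bounded in terms of $K$ and $\eta$. So the triple is $v(K,\eta)$-regular. It suffices to bound the error on average over the choice of groups.

**Eccentricities.** Consider a tuple made of all anchors and between 1 and $k$ points of $\Omega$. Suppose their sets miss a fraction $u$ of $[N]$. Let $\pi$ be the probability that a random set avoids their labels, so that $\pi\ge(1-1/k)^k-o(1)\ge1/4-o(1)$. The set and the label of a uniform point are independent, so
$$\mathrm{Ecc}=(1-\psi)\big(1+(\Lambda-1)u\pi\big)+o(1).\tag{10}$$
Every other tuple omits an anchor or has no point of $\Omega$, and so has eccentricity at least $2\Lambda$.

**One complete group.** Generate the stream by first choosing, for each position, whether it is a particular anchor, a particular special point, or a uniform draw. These choices are independent of the values of the groups. The numbers of appearances of the special points converge to independent Poisson variables of mean $1/k$.

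In the limit, a given group appears completely with probability $q\le1/2$. It appears completely and without repetition with probability $k^{-k}/e\ge q/e$. Let $\mathcal E$ be the event that exactly one group is complete, and that this group has no repetition. Then
$$\lim\mathbb P(\mathcal E)\ge G\,\frac qe\,(1-q)^{G-1}\ge\frac1{4e}>\frac1{11}.$$
Given $\mathcal E$, the positions of the complete group are uniform. Exactly $k-1$ of them lie in the first $\lfloor(1-\delta)m\rfloor$ positions with limiting probability $k\delta(1-\delta)^{k-1}\ge k\delta/2$.

**A member is dropped.** Condition on both events. Condition also on the algorithm's coins, all labels, the position of the last member, and the positions and values of the anchors and the other groups.

Among the first $\lfloor(1-\delta)m\rfloor$ positions, let $T$ count those not taken by anchors or other groups. With probability $1-o(1)$, $T\ge(1-2\delta)m\ge m/2$. The sets at these positions have exactly the law in Lemma 3.

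Since $s=(1-4\delta+o(1))m$, the algorithm has dropped at least $\delta T$ of these items by time $\lfloor(1-\delta)m\rfloor$. Let $D$ be the first $\lfloor\delta T\rfloor$ of the dropped positions. Under the conditioning, $D$ is a function of the sets. So by Lemma 3, a member of the complete group has been dropped with conditional probability at least $k\delta/2-o(1)$.

**Conclusion.** With probability at least $k^2\delta^2/44-o(1)$, the stream contains all anchors and a complete group, the output contains no complete group, and the conclusion of Lemma 2 holds.

On this event, (10) gives $\mathrm{Ecc}(\hat\nu)\le1-\psi+o(1)$. The output either has eccentricity at least $2\Lambda$, or satisfies (10) with $u\ge1/(50k)$. Hence
$$\mathrm{err}\ge\frac{k^2\delta^2}{44}\cdot\frac{\Lambda-1}{200k}-o(1).$$
This is $\Omega(k\eta^2)$ when $\Lambda=2$, and $\Omega(k^2\eta^2)$ when $\Lambda=200k+1$, with absolute constants. Both claims now follow from (9). ∎
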